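\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

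\title{One Comparison Is Necessary and Sufficient for Quasiconvex Minimization over a Fixed Point Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The fixed point quasiconvex subgradient method of Hishinuma and Iiduka uses only unit normals to the slices of the objective and a nonexpansive mapping that describes the constraint.
Its error bounds, however, concern the best iterate, and finding that iterate takes a comparison of objective values at every step.
We determine how many comparisons are needed to name an approximate solution under the usual H\"older condition at the solutions.
One comparison suffices, for every accuracy and in every real Hilbert space.
A deterministic method achieves this with $\Oh(\eps^{-4})$ oracle calls, and a randomized method with the optimal order $\Oh(\eps^{-2})$.
The comparison cannot be removed: already in the plane, no method without comparisons can guarantee a success probability above $1/2$, however many calls it makes.
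If the metric projection onto the feasible set is available, no comparison is needed.
\end{abstract}
\maketitle

\section{Introduction}
We study the minimization of a continuous quasiconvex functional over a closed convex set.
Ratio objectives and utility functions are the standard examples.
The natural first-order information about such a functional is a unit normal to the slice through a given point.
For a utility function, this amounts to knowing the marginal rates of substitution at that point.
Knowing which of two distant points is better is information of a different kind, and interactive optimization methods ask the decision maker for both kinds \cite{gdf}.

Subgradient methods that move along unit normals were analyzed by Nesterov \cite{nesterov}, Kiwiel \cite{kiwiel}, and Konnov \cite{konnov}.
Hishinuma and Iiduka \cite{hi} extended them to constraint sets that are hard to project onto.
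They describe the constraint by a firmly nonexpansive mapping $T$ and a simple set $D$, and iterate
\begin{align}
x_{k+1}:=P_D\bigl(\alpha_kx_k+(1-\alpha_k)T(x_k-v_kg_k)\bigr),\label{eq:hi}
\end{align}
where $g_k$ is a unit normal at $x_k$.
This iteration never looks at a value of the objective $f$.
Its guarantees, on the other hand, do not say which iterate to return.
They bound $\liminf_kf(x_k)$ \cite[Theorem~3.1]{hi} or $\min_{j\le k}f(x_j)$ \cite[Appendix~G]{hi}, as do the later complexity estimates of Hu, Li, and Yu for projected methods \cite[Theorem~3.2]{hly}.
Selecting the best of $N$ iterates takes $N-1$ comparisons, and $N$ has order $\eps^{-2}$ at accuracy $\eps$.
Averaging is no substitute, because quasiconvexity bounds the value at an average only by the worst of the values.

Comparisons can be avoided when $f$ has a known global Lipschitz constant.
Sidford and Zhang \cite[Section~4.2]{sz} find a point nearly as good as the best of a finite list by one-dimensional searches that use only gradients of a Lipschitz convex function.
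Karabag, Neary, and Topcu \cite{knt} minimize smooth Lipschitz convex functions from signs of directional derivatives.
These results do not cover the setting of \cite{hi,hly,konnov}, which assumes a H\"older condition only \emph{at the solutions}.
Elsewhere $f$ may be arbitrarily steep, so a point next to a good point can be very bad.
Recent work on comparison oracles \cite{gasnikov,sx} goes in the opposite direction and spends many comparisons to estimate each normal.

We therefore ask: \emph{given the oracles used in \eqref{eq:hi}, how many comparisons of objective values are needed to name an approximate solution?}
We know of no earlier treatment of this question.
The answer is exactly one, and it comes in three parts.

The first part is a deterministic reduction of many candidates to two (Theorem~\ref{thm:two}).
After an arbitrarily small perturbation of the candidates, normals alone produce two points, one of which is at least as good as every candidate.
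This uses no modulus of continuity and does not depend on the dimension.
It gives a method with one comparison and $\Oh(\eps^{-4})$ oracle calls in Hilbert space, or $\Oh(n^2\log^3(1/\eps))$ calls in $\real^n$ (Theorem~\ref{thm:det}).

The second part concerns efficiency.
A randomized method makes at most one comparison and $\Oh(\eps^{-2})$ calls (Theorem~\ref{thm:rand}).
This order cannot be improved even by methods that see all objective values.

The third part explains where the remaining comparison comes from.
With a metric projection onto the feasible set, a deterministic method needs none (Theorem~\ref{thm:proj}).
With a general firmly nonexpansive mapping, every method needs one, already in the plane (Theorem~\ref{thm:lower}).
Thus replacing the projection by a nonexpansive mapping, which is the step taken in \cite{hi}, costs exactly one comparison.

Section~\ref{sec:pre} fixes the problem and the oracle model.
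Section~\ref{sec:method} gives the methods and their analyses, and Section~\ref{sec:nec} decides when the comparison is necessary.
Section~\ref{sec:con} summarizes the results.
The proofs of the propositions and lemmas are in the appendices.

\section{Mathematical Preliminaries}\label{sec:pre}
The problem is that of \cite{hi}.
\begin{problem}\label{prob}
Let $H\ne\{0\}$ be a real Hilbert space, and let $f:H\to\real$ be continuous and quasiconvex, so that every slice $\lev_{<\alpha}f:=\{x:f(x)<\alpha\}$ is open and convex.
Let $D\subset H$ be closed and convex, and let $T:H\to H$ be firmly nonexpansive, that is,
\begin{align*}
\norm{T(x)-T(y)}^2+\norm{(\Id-T)(x)-(\Id-T)(y)}^2\le\norm{x-y}^2\quad(x,y\in H).
\end{align*}
The task is to minimize $f$ over $\Fix(T)\cap D$, where $\Fix(T):=\{x:T(x)=x\}$.
\end{problem}
We write $X^\star$ for the solution set, $f_\star$ for the optimal value, $\Ball$ for the closed unit ball, and $P_C$ for the metric projection onto a closed convex set $C$.
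We use the following facts from \cite{bc}.
The set $\Fix(T)$ is closed and convex.
The mapping $A:=\Id-T$ is nonexpansive and satisfies
\begin{align}
\norm{A(x)-A(y)}^2\le\ip{A(x)-A(y),x-y}\quad(x,y\in H).\label{eq:firm}
\end{align}
Metric projections are firmly nonexpansive.
So is the proximity operator $\prox_\Psi$ of a continuous convex functional $\Psi$, which maps $x$ to the minimizer of $\Psi+\norm{\cdot-x}^2/2$, and its fixed points are the minimizers of $\Psi$.

The next assumption is in force throughout.
\begin{assum}\label{assum}
For given numbers $R,L,\beta>0$,
\begin{enumerate}[({A}1)]
\item $X^\star\ne\emptyset$ and $\diam D\le R$;
\item $\abs{f(z)-f_\star}\le L\norm{z-x^\star}^\beta$ for all $z\in H$ and $x^\star\in X^\star$.
\end{enumerate}
\end{assum}
These are the boundedness and H\"older assumptions of \cite{hi}, in a form that does not refer to the iterates of a particular method.

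The subdifferential used in \cite{hi,kiwiel,konnov} is the cone
\begin{align*}
\partial^\star f(x):=\{g\in H:\ip{g,y-x}\le0\text{ for all }y\in\lev_{<f(x)}f\}.
\end{align*}
It contains a unit vector by the separation theorem.
An \emph{instance} consists of $f$, $T$, and an arbitrary selection of unit vectors $g(x)\in\partial^\star f(x)$.

\begin{dfn}\label{dfn:method}
A \emph{method} is given $H$, $D$, $R$, $L$, $\beta$, and the required accuracy.
It learns about the instance through \emph{calls}, which return $g(x)$ or $T(x)$ at a chosen $x\in H$, and \emph{comparisons}, which tell whether $f(x)\le f(y)$ for chosen $x,y\in H$.
All other computation is free.
On every instance, it must return a point after finitely many calls and comparisons.
A \emph{randomized} method may also depend measurably on a random seed, and it must stop almost surely.
\end{dfn}

\begin{dfn}
Let $0<\eps\le R$.
A point $z$ is an \emph{$\eps$-solution} if
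\begin{align*}
f(z)\le f_\star+L\eps^\beta,\qquad\norm{z-T(z)}^2\le R\eps,\qquad\dist(z,D)\le\eps.
\end{align*}
\end{dfn}
The first two tolerances have the orders that \cite[Theorem~3.1]{hi} obtains for the limits inferior along \eqref{eq:hi} with constant step-size $\eps$.
We fix $\eps$ and put
\begin{gather*}
v:=\eps/8,\qquad K:=\{x\in H:f(x)\le f_\star+L\eps^\beta\},\\
Y:=\{y\in H:\dist(y,D)\le2v,\ \norm{y-T(y)}\le2v\}.
\end{gather*}
The set $K$ is closed and convex, and it is unknown to the method.
Note that $\diam Y\le R+4v\le3R/2$.

Part (i) of the next proposition is the only way in which we deduce inequalities between objective values from calls.
It is the basic inference of revealed preference theory \cite{samuelson}.
Part (ii) is a form of \cite[Proposition~2.1]{konnov}.
\begin{prop}\label{prop:normal}
\begin{enumerate}[\rm(i)]
\item If $\ip{g(x),y-x}\ge0$, then $f(x)\le f(y)$.
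\item If $y\notin K$, then $\ip{g(y),u-y}\le0$ for all $u\in K$, and $\ip{g(y),y-x^\star}\ge\eps$ for all $x^\star\in X^\star$.
\end{enumerate}
\end{prop}

Our outputs will be convex combinations of approximate fixed points.
They are controlled by an estimate of the type introduced by Zarantonello \cite{zarantonello}.
\begin{prop}\label{prop:hull}
Every point of $K\cap\conv Y$ is an $\eps$-solution.
\end{prop}
Both propositions are proved in \ref{app:prop}.

\section{Subgradient Methods with One Comparison}\label{sec:method}
Our methods have two stages.
The first, Algorithm~\ref{alg}, generates candidates in $Y$, at least one of which lies in $K$.
It uses the two operations of \eqref{eq:hi}, but switches between them in the manner of Polyak \cite{polyak}, and it takes each normal at a point near the iterate.
The second stage replaces the candidates by two points, which are then compared.

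\begin{algorithm}
\caption{Generation of candidates for Problem~\ref{prob}}\label{alg}
\begin{algorithmic}[1]
\Require a positive integer $N$ and a sampling rule for step~\ref{step:sample}.
\Ensure an index set $I$ and candidates $\{y_k\}_{k\in I}$.
\State Choose $x_1\in D$ and set $I:=\emptyset$.
\For{$k=1,2,\ldots,N$}
\If{$\norm{x_k-T(x_k)}>v$}
\State $x_{k+1}:=P_D(T(x_k))$.
\Else
\State Add $k$ to $I$ and choose $y_k\in x_k+v\Ball$ by the sampling rule.\label{step:sample}
\State $g_k:=g(y_k)$ and $x_{k+1}:=P_D(x_k-vg_k)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The first lemma is the standard distance estimate.
It holds for every sampling rule.
\begin{lem}\label{lem:step}
Let $x^\star\in X^\star$.
Put $\Delta_k:=\norm{x_{k+1}-x^\star}^2-\norm{x_k-x^\star}^2$ and, for $k\in I$, $s_k:=\ip{g_k,x_k-x^\star}$.
\begin{enumerate}[\rm(i)]
\item If $k\notin I$, then $\Delta_k\le-v^2$.
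\item If $k\in I$, then $x_k+v\Ball\subset Y$ and $\Delta_k\le v^2-2vs_k$.
\item If $k\in I$ and $y_k\notin K$, then $s_k\ge7v$ and $\Delta_k\le-13v^2$.
\end{enumerate}
\end{lem}

The second stage rests on a difference between two points and three.
Bisection between two points $a_1$ and $a_2$ yields a close pair, of which one point is at least as good as $a_1$ and the other at least as good as $a_2$.
It does not yield a single point known to be as good as both.
With three points, bisection on the three edges yields three close pairs.
If $w$ lies well inside the triangle formed by these pairs, then the half-space $\{y:\ip{g(w),y-w}\ge0\}$ contains a whole pair.
Hence $w$ is at least as good as two of the three points.

To keep the inner triangle from degenerating, we work with small sets instead of points.
For a polytope $\Pi\subset H$, a point $z\in\Pi$, and $\rho\in(0,1)$, define
\begin{align*}
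F(z,\rho):=\max\{f((1-\rho)z+\rho y):y\in\Pi\}.
\end{align*}
The sets $(1-\rho)z+\rho\Pi$ contain $z$ and increase with $\rho$.
Thus $F(z,\rho)\ge f(z)$, and $F(z,\rho)$ is nondecreasing in $\rho$.
The methods never evaluate $F$.

\begin{lem}\label{lem:merge}
Let $a_1,a_2,a_3\in\Pi$ and $\rho\in(0,1/2]$.
With at most $3\lceil\log_2(36/\rho)\rceil+3$ calls and no comparison, one can find a point $z\in\Pi$ and two distinct indices $i,j$ such that
\begin{align*}
F(z,\rho^2/36)\le\min\{F(a_i,\rho),F(a_j,\rho)\}.
\end{align*}
\end{lem}

Repeating this step gives the following lemma.
Here and below, one class of a partition may be empty.
\begin{lem}\label{lem:tour}
Let $a_1,\ldots,a_m\in H$ and $\rho\in(0,1/2]$ satisfy
\begin{align}
f((1-\rho)a_i+\rho a_j)\le f(a_i)\quad\text{for all }i,j.\label{eq:corner}
\end{align}
With $\Oh(m^{7/4}\log(1/\rho))$ calls and no comparison, one can find $z_1,z_2\in\conv\{a_1,\ldots,a_m\}$ and a partition $J_1\cup J_2$ of $\{1,\ldots,m\}$ such that $f(z_l)\le f(a_i)$ for $l=1,2$ and all $i\in J_l$.
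\end{lem}
Lemmas~\ref{lem:step}--\ref{lem:tour} are proved in \ref{app:lem}.

It remains to arrange \eqref{eq:corner}.
To \emph{test} an ordered pair $(i,j)$, we call $g$ at $q:=(1-\rho)a_i+\rho a_j$.
The test \emph{passes} if $\ip{g(q),a_i-a_j}\ge0$, and it \emph{fails} otherwise.
Since $a_i-q=\rho(a_i-a_j)$ and $a_j-q=(1-\rho)(a_j-a_i)$, Proposition~\ref{prop:normal}(i) gives
\begin{align}
f(q)\le f(a_i)\ \text{ if the test passes},\qquad f(q)\le f(a_j)\ \text{ if it fails}.\label{eq:test}
\end{align}
A failure shows that a point \emph{near} $a_i$ is at least as good as $a_j$.
Without a modulus of continuity, this alone does not allow us to discard $a_j$.
Each of the two sampling rules below is designed to make discarding safe.

\subsection{Deterministic sampling rule}
The deterministic rule takes a number of very short \emph{ascent} steps.
A \emph{ladder} with spacing $\tau>0$ is a finite sequence of \emph{rungs} $y^0,y^1,\ldots,y^r$ with $y^{l+1}=y^l+\tau g(y^l)$.
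Its \emph{top} is $y^r$.
If $\norm{q-y^{l+1}}\le\tau$, then $\ip{g(y^l),q-y^l}\ge\tau-\tau=0$.
Proposition~\ref{prop:normal}(i) therefore gives
\begin{align}
f(y^l)\le f(q)\quad\text{for all }q\in y^{l+1}+\tau\Ball.\label{eq:ladder}
\end{align}
Each rung is thus at least as good as a whole ball around the next one.

The following theorem uses only the continuity and quasiconvexity of $f$.
\begin{thm}\label{thm:two}
Let $m$ ladders with spacing $\tau$ and tops $y_1,\ldots,y_m$ be given.
Suppose that each has at least $m$ rungs and that their union has diameter at most $W$, where $W\ge2\tau$.
With $\Oh(m^2+m^{7/4}\log(W/\tau))$ calls and no comparison, one can deterministically find two points $z_1,z_2$ in the convex hull of the rungs and a partition $J_1\cup J_2$ of $\{1,\ldots,m\}$ such that
\begin{align*}
f(z_l)\le f(y_i)\quad(l=1,2,\ i\in J_l).
\end{align*}
In particular, $\min\{f(z_1),f(z_2)\}\le\min_if(y_i)$.
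\end{thm}
\begin{proof}
Put $\rho:=\tau/W$.
We maintain a set of active indices.
Each active index $i$ has a current rung $a_i$ on its own ladder and a class $J(i)$.
The classes partition $\{1,\ldots,m\}$, and
\begin{align}
f(a_i)\le f(y_k)\quad(k\in J(i)).\label{eq:inv}
\end{align}
Initially all indices are active, $a_i:=y_i$, and $J(i):=\{i\}$.

As long as there is an unmarked ordered pair $(i,j)$ of distinct active indices, test it.
If the test passes, mark the pair.
If it fails, the test point $q$ satisfies $\norm{q-a_i}\le\rho W=\tau$ and, by \eqref{eq:test}, $f(q)\le f(a_j)$.
Let $a_i^-$ be the rung below $a_i$.
By \eqref{eq:ladder},
\begin{align*}
f(a_i^-)\le\min\{f(a_i),f(q)\}\le\min\{f(a_i),f(a_j)\}.
\end{align*}
We replace $a_i$ by $a_i^-$, add $J(j)$ to $J(i)$, deactivate $j$, and erase the marks of all pairs containing $i$.
This preserves \eqref{eq:inv}.

Each failure deactivates an index, so there are at most $m-1$ failures.
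In particular, the rung $a_i^-$ always exists.
Each failure erases at most $2m$ marks, so the process ends after at most $3m^2+m$ tests.
At that time the current rungs of the active indices satisfy \eqref{eq:corner}, by \eqref{eq:test}.
Apply Lemma~\ref{lem:tour} to them, and replace each active index $i$ in the resulting partition by its class $J(i)$.
\end{proof}

\begin{thm}\label{thm:det}
A deterministic method finds an $\eps$-solution with one comparison and $\Oh(R^4/\eps^4)$ calls.
If $H=\real^n$, a deterministic method does so with one comparison and $\Oh(n^2\log^3(2R/\eps))$ calls.
\end{thm}
\begin{proof}
Run Algorithm~\ref{alg} with $N:=\lfloor R^2/v^2\rfloor+1$.
For $k\in I$, let $y_k$ be the top of the ladder that starts at $x_k$ and has $N+1$ rungs and spacing $\tau:=v/N$.
This ladder lies in $x_k+v\Ball\subset Y$.

If no $k\in I$ had $y_k\in K$, Lemma~\ref{lem:step} would give
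\begin{align*}
-R^2\le\sum_{k=1}^N\Delta_k\le-Nv^2<-R^2.
\end{align*}
Hence some top lies in $K$.
Apply Theorem~\ref{thm:two} to the $\abs{I}\le N$ ladders with $W:=2R$.
Compare $f(z_1)$ with $f(z_2)$ and return the better point.
It lies in $K\cap\conv Y$, so it is an $\eps$-solution by Proposition~\ref{prop:hull}.
Since $\log(W/\tau)=\Oh(\log N)$, each stage makes $\Oh(N^2)$ calls.

For $H=\real^n$, we replace Algorithm~\ref{alg} by a cutting-plane method; see \ref{app:euclid}.
\end{proof}

\subsection{Randomized sampling rule}
The randomized rule needs no ladders.
It adds noise in the span of the directions seen so far, and then distinguishes two cases.
If many normals are almost orthogonal to that span, most of the corresponding candidates lie in $K$.
Otherwise, the remaining candidates contain many points of $K$, and with high probability none of them lies just outside $K$.

\begin{thm}\label{thm:rand}
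For every $p\in(0,1)$, a randomized method finds an $\eps$-solution with probability at least $1-p$, using at most one comparison and $\Oh(R^2/(p\eps^2))$ calls.
\end{thm}
\begin{proof}
Put
\begin{gather*}
N:=\left\lceil\frac{8R^2}{pv^2}\right\rceil,\qquad M:=\left\lceil\frac{8N^2}{p}\right\rceil,\qquad m:=\left\lceil\frac{16R}{v}\ln\frac2p\right\rceil,\\
h:=\frac{v}{M\sqrt{2N}},\qquad\tau:=\frac{hv}{R\sqrt{2N}},\qquad\rho:=\frac{\tau}{2R}.
\end{gather*}

\emph{The method.}
Run Algorithm~\ref{alg} with the following sampling rule.
At a step $k\in I$, let $e_1,\ldots,e_d$ be an orthonormal basis of
\begin{align*}
V_k:=\spn\bigl(\{x_j-x_1:j\le k\}\cup\{g_j:j\in I,\ j<k\}\bigr),
\end{align*}
so that $0\le d\le2N$.
Draw $U_1,\ldots,U_d$ independently and uniformly from $\{1,\ldots,M\}$, and put $y_k:=x_k+h\sum_lU_le_l$.
Then $\norm{y_k-x_k}\le hM\sqrt{2N}=v$.
After the run, split $I$ into
\begin{align*}
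I_0:=\{k\in I:\norm{P_{V_k}(g_k)}\le v/R\},\qquad I_1:=I\setminus I_0.
\end{align*}

If $\abs{I_0}>N/10$, return $y_k$ for a uniformly drawn $k\in I_0$.
Otherwise, draw $m$ indices independently and uniformly from $I_1$, which we show below to be nonempty, and let $a_1,\ldots,a_m$ be the corresponding candidates.
Go once through the ordered pairs $(i,j)$ with $i\ne j$.
If neither index has been deleted, test the pair, and delete $j$ if the test fails.
At least one point survives, and the survivors satisfy \eqref{eq:corner}.
Apply Lemma~\ref{lem:tour} to them and return the better of $z_1$ and $z_2$.

In both cases the output lies in $\conv Y$.
By Proposition~\ref{prop:hull}, it suffices to show that it lies in $K$ with probability at least $1-p$.

\emph{The draw contains a point of $K$ with probability at least $1-p/2$.}
Fix a run of Algorithm~\ref{alg} and a point $x^\star\in X^\star$.
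For $k\in I_0$, put $n_k:=g_k-P_{V_k}(g_k)$ and $c_k:=\ip{n_k,x_1-x^\star}$.
The vector $n_k$ is orthogonal to $V_k$ and belongs to $V_{k'}$ for all $k'>k$.
Hence the $n_k$ are pairwise orthogonal, and their norms are at most $1$.
Moreover, $c_k=\ip{n_k,x_k-x^\star}$ because $x_k-x_1\in V_k$.
Bessel's inequality and $\norm{x_k-x^\star}\le R$ give
\begin{align}
\sum_{k\in I_0}c_k^2\le R^2,\qquad\abs{s_k-c_k}\le v\quad(k\in I_0).\label{eq:bessel}
\end{align}

Suppose first that $\abs{I_0}>N/10$.
If $k\in I_0$ and $y_k\notin K$, then $c_k\ge6v$ by Lemma~\ref{lem:step}(iii) and \eqref{eq:bessel}.
There are thus at most $R^2/(36v^2)\le pN/288$ such indices, and the drawn point misses $K$ with probability less than $p/2$.

Suppose next that $\abs{I_0}\le N/10$.
Let $G$ be the number of indices $k\in I_1$ with $y_k\in K$.
For these indices, Lemma~\ref{lem:step}(ii) gives $\Delta_k\le v^2+2vR\le3vR$.
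For $k\in I_0$, it gives $\Delta_k\le3v^2+2v\abs{c_k}\le4v^2+c_k^2$.
All other indices have $\Delta_k\le-v^2$.
Summing and using \eqref{eq:bessel}, we obtain
\begin{align*}
-R^2\le3vRG+4v^2\abs{I_0}+R^2-v^2(N-\abs{I_0}-G).
\end{align*}
Since $v\le R$ and $2R^2\le v^2N/4$, it follows that
\begin{align*}
4vRG\ge v^2(N-5\abs{I_0})-2R^2\ge v^2N/4.
\end{align*}
Hence $I_1\ne\emptyset$ and $G/\abs{I_1}\ge v/(16R)$.
All $m$ drawn points miss $K$ with probability at most $\exp(-mv/(16R))\le p/2$.

\emph{Candidates indexed by $I_1$ are unlikely to lie just outside $K$.}
Let $K_\tau:=K+\tau\Ball$, which is convex.
Let $\mathcal E$ be the event that $y_k\in K_\tau\setminus K$ for some $k\in I_1$.
For such a $k$, Proposition~\ref{prop:normal}(ii) gives $\ip{g_k,u-y_k}\le\tau$ for all $u\in K_\tau$.
Since $k\in I_1$, one of the vectors $e=\pm e_l$ of step $k$ satisfies $\ip{g_k,e}>v/(R\sqrt{2N})$, that is, $\ip{g_k,he}>\tau$.
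Therefore
\begin{align}
y_k\in K_\tau\quad\text{and}\quad y_k+he\notin K_\tau.\label{eq:edge}
\end{align}

Now fix $k$, $l$, and the sign of $e=\pm e_l$.
Condition on the history before the sampling at step $k$ and on all variables $U_{l'}$ of this step with $l'\ne l$.
The $M$ possible values of $y_k$ are equally likely and lie at spacing $h$ on a line parallel to $e$.
By the convexity of $K_\tau$, at most one of them satisfies \eqref{eq:edge}.
A union bound over $N$ steps and at most $4N$ signed directions shows that $\mathcal E$ has probability at most $4N^2/M\le p/2$.

\emph{Correctness and cost.}
With probability at least $1-p$, the draw contains a point of $K$ and $\mathcal E$ does not occur.
Assume this.
If $\abs{I_0}>N/10$, the output lies in $K$.
Otherwise, suppose that a failed test $(i,j)$ deletes a point $a_j\in K$.
Then $q\in K$ by \eqref{eq:test}, and $\norm{q-a_i}\le2R\rho=\tau$.
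Thus $a_i\in K_\tau$, and so $a_i\in K$.
Some survivor therefore lies in $K$, and by Lemma~\ref{lem:tour} so does the output.

The method makes at most $2N+m^2+\Oh(m^{7/4}\log(1/\rho))$ calls.
Here $m=\Oh((R/\eps)\log(2/p))$ and $\log(1/\rho)=\Oh(\log(2R/\eps)+\log(2/p))$, so the total is $\Oh(R^2/(p\eps^2))$.
\end{proof}

For fixed $p\le1/3$, the order $R^2/\eps^2$ is optimal among bounds that do not depend on the dimension.
Indeed, take $T=\Id$, $\beta=1$, and a ball $D$.
In sufficiently high dimension, every randomized method needs $\Omega(R^2/\eps^2)$ evaluations of values and subgradients to minimize an $L$-Lipschitz convex function over $D$ to within $2L\eps$ with probability $2/3$ \cite{gkns,ny}.
The projection of an $\eps$-solution onto $D$ has this accuracy.

\section{Necessity of the Comparison}\label{sec:nec}
Whether the final comparison can be omitted depends on how the constraint is given.

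\subsection{Metric projection case}
If the projection onto the feasible set is available, we may take that set as $D$, so that $D\subset\Fix(T)$.
The partition in Theorem~\ref{thm:two} then tells us which of the two points to return.

\begin{thm}\label{thm:proj}
Suppose that $D\subset\Fix(T)$.
Then a deterministic method finds an $\eps$-solution with $\Oh(R^4/\eps^4)$ calls and no comparison.
\end{thm}
\begin{proof}
Use the first method of Theorem~\ref{thm:det}, for which now $I=\{1,\ldots,N\}$.
Instead of comparing, return a point $z_l$ with $\abs{J_l}\ge N/2$.
It suffices to show that the number $b$ of indices with $y_k\notin K$ is less than $N/2$.

The set $X^\star$ is closed and convex.
Put $d_k:=\dist(x_k,X^\star)$, and apply Lemma~\ref{lem:step} at step $k$ with $x^\star:=P_{X^\star}(x_k)$.
If $x_k\in X^\star$, then $s_k=0$.
Otherwise, the feasibility of $x_k$ and \eqref{eq:ladder} give $f(y_k)\ge f(x_k)>f_\star$.
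Then $\ip{g_k,y_k-x^\star}\ge0$, and so $s_k\ge-v$.
Thus $d_{k+1}^2\le d_k^2+3v^2$ for every $k$, while $d_{k+1}^2\le d_k^2-13v^2$ if $y_k\notin K$.
Summation gives $16v^2b\le R^2+3v^2N<4v^2N$, that is, $b<N/4$.
\end{proof}

\subsection{Nonexpansive mapping case}
The preceding proof uses the inequality $f(x_k)\ge f_\star$, which can fail at approximate fixed points.
The next theorem shows that no other argument can replace it.
It puts no bound on the number of calls, and it does not even require the output to be nearly feasible.

\begin{thm}\label{thm:lower}
Let $H=\real^2$, $D=[-1,1]^2$, $R=3$, and $L=\beta=1$.
For every randomized method without comparisons and every $\eta>0$, there is an instance satisfying Assumption~\ref{assum} on which the output $z$ obeys
\begin{align*}
f(z)>f_\star+\tfrac12
\end{align*}
with probability at least $1/2-\eta$.
For every deterministic method without comparisons, there is such an instance on which this inequality holds.
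In both cases, $f$ can be taken piecewise affine and $T$ a proximity operator with a unique fixed point.
\end{thm}
\begin{proof}
We construct a reference instance whose fixed point set is a line that the method almost surely never hits.
We then modify it in two ways that the method does not notice.
Points of $\real^2$ are written $(s,t)$.

\emph{The reference instance.}
Let $c\in(-1/2,1/2)$, and let $\theta\in(0,1)$ be irrational.
Let $Z_j$ be the closed dyadic interval of length $2^{-j}$ that contains $\theta$, and put
\begin{align*}
\psi(t):=\sum_{j=1}^\infty2^{-j}\dist(t,Z_j).
\end{align*}
This function is finite, convex, and nonnegative, and it vanishes only at $\theta$.
By dominated convergence, it is differentiable at every irrational $t$.
Its derivative there is $0$ if $t=\theta$.
Otherwise, since the $Z_j$ are nested, it is $\pm\sum_{j\ge j_0}2^{-j}$ for some $j_0$, which is rational.
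The point $\hat t:=\prox_\psi(t)$ satisfies $t-\hat t\in\partial\psi(\hat t)$.
Consequently, for every $t\in\real$,
\begin{align}
\hat t\in\rat\cup(t+\rat),\qquad\text{and}\qquad\psi(\hat t)>0\ \text{ if }t\ne\theta.\label{eq:count}
\end{align}
Define
\begin{align*}
f_0(s,t):=\abs{s-c},\qquad T_0(s,t):=(s,\hat t),\qquad
g(s,t):=\begin{cases}(1,0)&(s\ge c),\\(-1,0)&(s<c).\end{cases}
\end{align*}
The mapping $T_0$ is the proximity operator of $\Psi_0(s,t):=\psi(t)$.
This instance satisfies Assumption~\ref{assum} with $X^\star=\{(c,\theta)\}$, so the method stops on it almost surely.

\emph{The choice of $c$ and $\theta$.}
By \eqref{eq:count}, each answer is determined by the queried point and a symbol from a countable alphabet that does not depend on $(c,\theta)$.
For a call to $g$, the symbol is a sign.
For a call to $T_0$, it is a rational number $r$ together with one of the statements $\hat t=r$ and $\hat t=t+r$.

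For each finite word in this alphabet, consider the point that the method queries or returns next after receiving the corresponding answers.
Set this point to $0$ if the word does not fit the run.
We obtain countably many random points, none of which depends on $(c,\theta)$.
The distribution of each of their coordinates has at most countably many atoms.
Choose $c$ and the irrational number $\theta$ outside all these atoms.
Then, almost surely, no point queried or returned on the reference instance has $s=c$ or $t=\theta$.

For $\gamma>0$, let $\mathcal A_\gamma$ be the event that the run on the reference instance stops and has the following two properties:
\begin{enumerate}[(a)]
\item every point $(s,t)$ at which $T_0$ is called satisfies $\psi(\hat t)\ge\gamma(\abs s+1)$;
\item the returned point $(s,t)$ satisfies $\abs{s-c}\ge\gamma$.
\end{enumerate}
A run that stops makes finitely many calls.
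By \eqref{eq:count} and the choice of $(c,\theta)$, the probability of $\mathcal A_\gamma$ therefore tends to $1$ as $\gamma\downarrow0$.
Fix $\gamma$ so that this probability is at least $1-2\eta$.
For a deterministic method, fix $\gamma$ so that $\mathcal A_\gamma$ occurs.

\emph{Two indistinguishable instances.}
For $\sigma=\pm1$, put
\begin{align*}
\Psi_\sigma(s,t):=\max\{\psi(t),\gamma\abs{s-\sigma}\},\qquad T_\sigma:=\prox_{\Psi_\sigma}.
\end{align*}
Then $\Fix(T_\sigma)=\{(\sigma,\theta)\}\subset D$.
Define
\begin{align*}
f_\sigma(s,t):=\begin{cases}-(1-\sigma s)&(\sigma(s-c)\ge0),\\1-\sigma s&(\sigma(s-c)\le-\gamma),\end{cases}
\end{align*}
and interpolate affinely in $s$ on the remaining strip, on which $1-\sigma s>0$.
As a function of $s$, $f_\sigma$ is strictly decreasing up to $c$ and strictly increasing afterwards.
Hence it is quasiconvex, and the same mapping $g$ is a selection of unit normals for it.
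Moreover, $f_\sigma(\sigma,\theta)=0$ and $\abs{f_\sigma(s,t)}\le\abs{1-\sigma s}=\abs{s-\sigma}$ everywhere.
Thus $(f_\sigma,T_\sigma,g)$ satisfies Assumption~\ref{assum} with $f_\star=0$.

We have $\Psi_\sigma\ge\Psi_0$, with equality at $T_0(s,t)$ whenever the inequality in (a) holds.
At such a point $(s,t)$, the minimizer that defines $T_0(s,t)$ is also the one that defines $T_\sigma(s,t)$.
By induction on the calls, the runs on all three instances coincide on $\mathcal A_\gamma$.
By (b), their common output $(s,t)$ satisfies $\sigma(s-c)\le-\gamma$ for one of the two signs.
For that sign,
\begin{align*}
f_\sigma(s,t)=1-\sigma s>1-\sigma c>\tfrac12.
\end{align*}
The probabilities of this inequality on the two instances thus add up to at least $1-2\eta$, and one of them is at least $1/2-\eta$.
A deterministic method satisfies it on one of the two instances.
\end{proof}

The constant $1/2$ in the probability is exact.
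If we replace the comparison in Theorem~\ref{thm:rand} by a fair coin, the method succeeds with probability at least $(1-p)/2$.

The functionals $f_\sigma$ are steep on a thin strip away from the solution, and this is essential.
If a global Lipschitz constant were known, bisection between $z_1$ and $z_2$ would replace the comparison at an arbitrarily small loss, in the spirit of \cite[Section~4.2]{sz}.
A convex functional that satisfies (A2) with $\beta=1$ is globally $L$-Lipschitz.
The obstruction in Theorem~\ref{thm:lower} therefore needs both features of the setting of \cite{hi}: an objective that is only quasiconvex, and a constraint that is given only as a fixed point set.

\section{Conclusion}\label{sec:con}
For quasiconvex minimization over a fixed point set, unit normals and evaluations of the mapping suffice to name two points, one of which is an approximate solution.
They do not suffice to name one.
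A single comparison of objective values settles the choice, and with randomization the number of calls keeps its optimal order $R^2/\eps^2$.
The comparison is unnecessary when the feasible set can be projected onto.

Our results assume exact oracles and count calls rather than arithmetic operations.
We do not know whether a deterministic method with one comparison can attain the order $R^2/\eps^2$ in Hilbert space; Theorem~\ref{thm:det} gives $R^4/\eps^4$.

\appendix
\section{Proofs of Propositions~\ref{prop:normal} and \ref{prop:hull}}\label{app:prop}
\begin{proof}[Proof of Proposition~\ref{prop:normal}]
(i) Suppose that $f(y)<f(x)$.
By continuity, $y+tg(x)\in\lev_{<f(x)}f$ for some $t>0$.
Hence $\ip{g(x),y-x}\le-t<0$.

(ii) If $y\notin K$, then $K\subset\lev_{<f(y)}f$, which gives the first inequality.
By (A2), the point $u:=x^\star+\eps g(y)$ lies in $K$, which gives the second.
\end{proof}

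\begin{proof}[Proof of Proposition~\ref{prop:hull}]
Let $z=\sum_i\lambda_iy_i$ be a convex combination of points of $Y$.
The distance to $D$ is convex, so $\dist(z,D)\le2v\le\eps$.
By \eqref{eq:firm} and $\sum_i\lambda_i(z-y_i)=0$,
\begin{align*}
\sum_i\lambda_i\norm{A(z)-A(y_i)}^2\le-\sum_i\lambda_i\ip{A(y_i),z-y_i}\le2v\diam Y\le3vR.
\end{align*}
Thus $\norm{A(z)-A(y_i)}\le\sqrt{3vR}$ for some $i$.
Since $\eps\le R$,
\begin{align*}
\norm{z-T(z)}\le2v+\sqrt{3vR}\le\bigl(1/4+\sqrt{3/8}\bigr)\sqrt{R\eps}\le\sqrt{R\eps}.
\end{align*}
The remaining condition on $z$ is that $z\in K$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:step}--\ref{lem:tour}}\label{app:lem}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Both $P_D$ and $T$ fix $x^\star$.
If $k\notin I$, then
\begin{align*}
\norm{x_{k+1}-x^\star}^2\le\norm{T(x_k)-x^\star}^2\le\norm{x_k-x^\star}^2-\norm{x_k-T(x_k)}^2,
\end{align*}
which proves (i).
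If $k\in I$, then $x_k\in D$ and $\norm{A(x_k)}\le v$, so the nonexpansivity of $A$ gives $x_k+v\Ball\subset Y$.
Also,
\begin{align*}
\norm{x_{k+1}-x^\star}^2\le\norm{x_k-vg_k-x^\star}^2=\norm{x_k-x^\star}^2-2vs_k+v^2,
\end{align*}
which proves (ii).
If in addition $y_k\notin K$, Proposition~\ref{prop:normal}(ii) gives $s_k\ge\eps-\norm{y_k-x_k}\ge7v$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Put $F_i:=F(a_i,\rho)$ and $\kappa:=\rho/36$, and read indices modulo $3$.
For $\lambda\in\real^3$, write $a(\lambda):=\sum_i\lambda_ia_i$.
Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\real^3$, and put
\begin{align*}
\lambda^i(t):=(1-t)\mathbf e_i+t\mathbf e_{i+1},\qquad q_i(t):=a(\lambda^i(t)).
\end{align*}
We work in these coordinates, so the points $a_i$ need not be affinely independent.

\emph{Bisection on the edges.}
For each $i$, we maintain an interval $[l_i,r_i]\subset[\rho,1-\rho]$ with
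\begin{align}
f(q_i(l_i))\le F_i,\qquad f(q_i(r_i))\le F_{i+1}.\label{eq:bracket}
\end{align}
The interval $[\rho,1-\rho]$ has this property by the definition of $F$.
Let $t$ be the midpoint of the current interval.
If $\ip{g(q_i(t)),a_i-a_{i+1}}\ge0$, then $f(q_i(t))\le f(a_i)\le F_i$ by Proposition~\ref{prop:normal}(i), and we set $l_i:=t$.
Otherwise $f(q_i(t))\le f(a_{i+1})\le F_{i+1}$, and we set $r_i:=t$.
After $\lceil\log_2(1/\kappa)\rceil$ calls per edge, $r_i-l_i\le\kappa$.

\emph{A set inside all eight inner triangles.}
Put $\bar\lambda:=\frac13\sum_i\lambda^i(l_i)$ and
\begin{align*}
Q:=\{a(\lambda):\lambda_1+\lambda_2+\lambda_3=1,\ \norm{\lambda-\bar\lambda}_1\le4\kappa\}.
\end{align*}
We claim that, for each of the eight choices $t_i\in\{l_i,r_i\}$,
\begin{align}
Q\subset\conv\{q_1(t_1),q_2(t_2),q_3(t_3)\}.\label{eq:eight}
\end{align}
Let $\Lambda$ be the matrix with columns $\lambda^i(t_i)$.
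Its determinant is
\begin{align*}
\det\Lambda=t_1t_2t_3+(1-t_1)(1-t_2)(1-t_3).
\end{align*}
This expression is affine in each variable.
At the vertices of $[\rho,1-\rho]^3$, it equals $\rho(1-\rho)$ or $1-3\rho(1-\rho)$.
Hence $\det\Lambda\ge\rho(1-\rho)\ge\rho/2$.
Every $2\times2$ minor of $\Lambda$ is a difference of two numbers in $[0,1]$, so the entries of $\Lambda^{-1}$ are at most $2/\rho$ in absolute value.

Let $\bar\mu:=(1/3,1/3,1/3)$.
Since $r_i-l_i\le\kappa$, we have $\norm{\Lambda\bar\mu-\bar\lambda}_1\le2\kappa$.
For $\lambda$ as in the definition of $Q$, the vector $\mu:=\Lambda^{-1}\lambda$ therefore satisfies
\begin{align*}
\norm{\mu-\bar\mu}_\infty\le\frac2\rho\cdot6\kappa=\frac13.
\end{align*}
Thus $\mu\ge0$.
Its entries sum to $1$, because those of $\lambda$ and of every column of $\Lambda$ do.
This proves \eqref{eq:eight}, and in particular $Q\subset\Pi$.

\emph{Labels.}
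Call $g$ at a point $w\in Q$.
There is an index $i$ such that
\begin{align*}
\ip{g(w),q_i(l_i)-w}\ge0\quad\text{and}\quad\ip{g(w),q_i(r_i)-w}\ge0.
\end{align*}
Otherwise, we could choose $t_i\in\{l_i,r_i\}$ with $\ip{g(w),q_i(t_i)-w}<0$ for all three indices, contrary to \eqref{eq:eight}.
For this $i$, Proposition~\ref{prop:normal}(i) and \eqref{eq:bracket} give $f(w)\le\min\{F_i,F_{i+1}\}$.
We say that $w$ has the \emph{labels} $i$ and $i+1$.
One call thus assigns two of the three labels to any point of $Q$.

Let $w:=a(\bar\lambda)$, let $j$ be one of its labels, and let $i$ and $k$ be the other two indices.
The point
\begin{align*}
u:=w+\kappa(a_j-a_i)+\kappa(a_j-a_k)\in Q
\end{align*}
has the label $i$ or the label $k$.
By symmetry, assume that it has the label $i$.
The point $u':=w+\kappa(a_j-a_k)\in Q$ has the label $j$ or the label $k$.
In the first case, put $(w',w''):=(u,u')$.
In the second case, put $(w',w''):=(u',w)$ and rename $k$ as $i$.
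In both cases, three calls have produced $w',w''\in\Pi$ and $i\ne j$ with
\begin{align*}
f(w')\le F_i,\qquad f(w'')\le F_j,\qquad w'+\kappa a_i=w''+\kappa a_j.
\end{align*}

\emph{The merged point.}
Put
\begin{align*}
z:=\frac{w'+\kappa a_i}{1+\kappa}=\frac{w''+\kappa a_j}{1+\kappa}\in\Pi,\qquad
\rho':=\frac{\kappa\rho}{1-\rho+\kappa}\ge\frac{\rho^2}{36}.
\end{align*}
For every $y\in\Pi$,
\begin{align*}
(1-\rho')z+\rho'y=\frac{(1-\rho)w'+\kappa\bigl((1-\rho)a_i+\rho y\bigr)}{1-\rho+\kappa}.
\end{align*}
The right-hand side is a convex combination of two points with values at most $F_i$.
Hence $F(z,\rho')\le F_i$.
The same identity with $w''$ and $a_j$ gives $F(z,\rho')\le F_j$.
The lemma follows from the monotonicity of $F(z,\cdot)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
For $m\le2$, there is nothing to do.
Let $m\ge3$ and $\Pi:=\conv\{a_1,\ldots,a_m\}$.
The set $(1-\rho)a_i+\rho\Pi$ is the convex hull of the points in \eqref{eq:corner} with this $i$.
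Hence $F(a_i,\rho)\le f(a_i)$.

Put $\rho_0:=\rho$, $\rho_{r+1}:=\rho_r^2/36$, and $b:=\log_2(36/\rho)>6$.
Then $\log_2(36/\rho_r)=2^rb$.
At the start of round $r=0,1,\ldots$, we have a partition of $\{1,\ldots,m\}$ into $m_r$ classes.
Each class $J$ has a representative $z_J\in\Pi$ with
\begin{align*}
F(z_J,\rho_r)\le f(a_i)\quad(i\in J).
\end{align*}
We begin with the singletons $\{i\}$, represented by $a_i$.
If $m_r\ge3$, form $\lfloor m_r/3\rfloor$ disjoint triples of classes and apply Lemma~\ref{lem:merge} to the representatives of each triple.
Unite the two classes that it selects, with the new point as their representative.
All other classes keep their representatives, which is allowed because $\rho_{r+1}\le\rho_r$.
When two classes remain, they and their representatives have the required properties.

Since $\lfloor m_r/3\rfloor\ge(m_r-2)/3$, we have $m_r-2\le(2/3)^rm$.
Round $r$ is therefore executed only if $r\le\log_{3/2}m$.
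It uses Lemma~\ref{lem:merge} at most $m_r-2$ times, and each use makes at most $3\cdot2^rb+6\le4\cdot2^rb$ calls.
The total number of calls is at most
\begin{align*}
4bm\sum_{0\le r\le\log_{3/2}m}(4/3)^r\le16\,b\,m^{1+\log_{3/2}(4/3)}\le16\,b\,m^{7/4},
\end{align*}
where the last step uses $(4/3)^4<(3/2)^3$.
\end{proof}

\section{Proof of the Euclidean Statement of Theorem~\ref{thm:det}}\label{app:euclid}
\begin{proof}
We use the classical center-of-gravity method (see \cite{ny}) and Gr\"unbaum's theorem \cite{grunbaum}: a closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

Put $N:=\lceil3n\ln(2R/v)\rceil$ and $\tau:=v/N$.
Fix $x_0\in D$ and $x^\star\in X^\star$, and let $E_1:=x_0+2R\Ball$, which contains $x^\star+v\Ball$.
For $k=1,\ldots,N$, let $x_k$ be the centroid of $E_k$, and define $u_k\ne0$ by the first applicable rule:
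\begin{enumerate}[(a)]
\item if $\dist(x_k,D)>v$, put $u_k:=x_k-P_D(x_k)$;
\item if $\norm{x_k-T(x_k)}>v$, put $u_k:=x_k-T(x_k)$;
\item otherwise, build the ladder from $x_k$ with $N+1$ rungs and spacing $\tau$, let $y_k$ be its top, and put $u_k:=g(y_k)$.
\end{enumerate}
Set $E_{k+1}:=\{x\in E_k:\ip{u_k,x-x_k}\le0\}$, which is again a convex body.
Every ladder built in (c) lies in $x_k+v\Ball\subset Y$.

In cases (a) and (b), inequality \eqref{eq:firm} for $P_D$ or $T$ gives
\begin{align*}
\ip{u_k,x_k-x^\star}\ge\norm{u_k}^2\ge v\norm{u_k}.
\end{align*}
In case (c) with $y_k\notin K$, Proposition~\ref{prop:normal}(ii) gives $\ip{u_k,x_k-x^\star}\ge7v\ge v\norm{u_k}$.
If no top belonged to $K$, we would therefore have $x^\star+v\Ball\subset E_{N+1}$.
Comparing volumes would give
\begin{align*}
\left(\frac{v}{2R}\right)^n\le\left(1-\frac1e\right)^N\le e^{-N/e}<\left(\frac{v}{2R}\right)^n,
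\end{align*}
which is impossible.

Hence some top lies in $K$.
Theorem~\ref{thm:two} with $W:=2R$, followed by one comparison, gives a point of $K\cap\conv Y$.
The number of calls is $\Oh(N^2+N^{7/4}\log(2RN/v))=\Oh(n^2\log^3(2R/\eps))$.
\end{proof}

\end{document}
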